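# Lower Bounds for Nonmodular Pivots in Fixed-Point Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Todd showed that many pivots of a fixed-point algorithm are modular, and can be skipped, when a function of $n$ variables is separable, partly linear or banded. We bound the remaining pivots from below. Our measure is the mean number of nonmodular facets crossed inside the grid cubes by a straight segment with standard normal displacement. Let $D=m-1$ for bandwidth $m$, and $D=p$ for $p$ nonlinear variables, where $1\le D<n$. The triangulations $K_1$ and $J_1$ leave order $nD$ pivots.

Suppose $n\ge36$, $D\le\sqrt n/2$, and the variables are labelled at random. Then $K_1$ and $J_1$ are exactly optimal among periodic triangulations of the grid cubes without new vertices, and every optimal one is a reflected Kuhn triangulation in each cube. A triangulation designed for the given labelling still leaves at least order $n\sqrt D$ pivots. Both bounds hold for a larger class of piecewise-linear interpolation rules, with signed weights, and in that class the order $n\sqrt D$ is attained. We do not decide whether a triangulation attains it. We also give bounds for general sparsity patterns, and lower bounds for the restart algorithm.

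*Key words:* fixed-point algorithms, triangulations, modularity, directional density, sparsity.

## Significance and Explanation

A fixed-point algorithm replaces a system of equations by a piecewise-linear one and follows a path. Its expensive steps occur where the approximation bends, and for sparse systems the standard approximations bend relatively seldom. We ask whether another approximation could bend less often along a straight path. For sufficiently sparse systems, no general-purpose triangulation of the grid does. For banded systems, an approximation built for the particular band can gain a factor of the order of the square root of the bandwidth, and no more.

## 1. Introduction.

Fixed-point algorithms seek a zero of $f:R^n\to R^n$ by following a path through a triangulation, making a pivot at each facet. Todd [13] observed that structure in $f$ often makes its approximation affine across a facet. He called this *modularity*, and counted the pivots that it saves along a straight segment when $K_1$ or $J_1$ is used. Apart from terms linear in $n$, what remains is one term for each pair of interacting variables. Our question is how much of this remainder another triangulation could remove.

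Let $G=([n],E)$ be the graph of interacting pairs, where $[n]=\{1,\dots,n\}$. Let $S$ be the area, per unit volume, of the nonmodular facets inside the grid cubes. Up to a constant factor, $S$ is the mean number of these facets crossed by a segment with standard normal displacement. For $K_1$ and $J_1$ we have $S=\sqrt2\,|E|$. We prove the following for periodic triangulations of the grid cubes without new vertices.

1. Suppose $n\ge36$, $E\ne\emptyset$, and $G$ can be oriented with out-degrees at most $\sqrt n/2$. Then the mean of $S$ over all labellings of the variables is at least $\sqrt2\,|E|$. Equality holds exactly when each cube carries a reflected Kuhn triangulation.
2. If $G$ has minimum degree $\delta\ge1$, then $S\ge n\sqrt{\delta+1}/8$, even when the triangulation is designed for $G$.

Both inequalities extend to the interpolation rules defined in section 2. For every $G$ we construct such a rule with $S\le2n+7\sum_k\sqrt{\deg k}$. This determines the optimal order, among rules, for banded and partly linear functions.

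The closest earlier work gives upper bounds. Kojima [8] treated separable functions, Todd [13, 14] showed how to traverse large pieces of linearity, and Saigal [11] designed a homotopy for sparse problems. Todd [12] introduced the counting of facets along segments. Eaves and Yorke [3] related it to surface area, and Renegar [10] to the work of following smooth paths on fine grids. Van der Laan and Talman [9], Dang [2], and Todd and Tunçel [16] improved on $K_1$ by measures that do not distinguish modular facets. Todd's exponential examples [15] concern the path actually generated, about which we make no claim.

We know of no earlier lower bound on nonmodular pivots that holds for all triangulations. The difficulty is that a piece of linearity may contain a great many simplices, and one facet may serve many interacting pairs. We use the classical fact that the Jacobian of a continuous piecewise-linear map changes by rank at most one across a facet (see [4]). The construction adapts the correlated sampling of Holenstein [5], as used by Kindler, O'Donnell, Rao and Wigderson [6] to obtain tilings of small area; see also Alon and Klartag [1].

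Section 2 fixes the definitions. Sections 3 and 4 prove the two lower bounds, and section 5 gives the construction. Section 6 carries the lower bounds over to $R^n\times[0,1]$, where they can be compared directly with Todd's estimates.

## 2. Triangulations and structures.

Let $u^1,\dots,u^n$ be the unit vectors. A *wall* is a hyperplane $x_i=b$ with $b$ an integer. The walls cut $R^n$ into *cubes*.

A triangulation is *cubical* if its vertex set is $Z^n$, each simplex lies in a cube, and it is periodic under a sublattice of $Z^n$ of finite index. The Kuhn triangulation [7] cuts $[0,1]^n$ by the hyperplanes $x_i=x_j$. Its translates form $K_1$, and its successive reflections in the walls form $J_1$. A *reflected Kuhn triangulation* is obtained from it by replacing some (possibly no) coordinates $x_i$ by $1-x_i$.

More generally, a *rule* is an operator $L\phi(x)=\sum_{y\in Z^n}w_y(x)\phi(y)$ with

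$$\sum_y w_y(x)=1,\qquad \sum_y w_y(x)\,y=x,\qquad w_y(x)=0\ \text{ if }\ \|x-y\|_\infty\ge1. \tag{1}$$

The weights must be continuous, and affine on the cells of a locally finite polyhedral subdivision refining the cubes. The subdivision and the system of weights must be periodic. Weights may be negative. A cubical triangulation gives a rule through its barycentric coordinates. From (1),

$$L(x_ix_j)=b\,x_j\quad\text{on the wall }x_i=b. \tag{2}$$

A *facet* is a cell of dimension $n-1$. It is *inner* if it lies in no wall. A function *bends* at a facet $F$ if its gradients on the two sides differ. By continuity, the difference is a multiple of the unit normal $\nu_F$.

Sums over facets are taken modulo the periods, and $A_F$ is the area of $F$ divided by the volume of a period cell. Call a segment *generic* if it meets facets transversally and meets no cell of smaller dimension. For $x$ uniform in a period cell, $[x,x+d]$ is almost surely generic, and the mean number of translates of $F$ that it crosses is

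$$A_F\,|\nu_F\cdot d|. \tag{3}$$

A *structure with graph* $G=([n],E)$ is a linear space $\mathcal F$ of real functions on $R^n$ with two properties. First, it contains the affine functions and the products $x_ix_j$ for $ij\in E$. Second, each $\phi\in\mathcal F$ satisfies Todd's modularity equation

$$\phi(y+u^i)+\phi(y+u^j)=\phi(y)+\phi(y+u^i+u^j) \tag{4}$$

whenever $i$ and $j$ are distinct and nonadjacent. The components of the maps in [13] span the following structures.

* *Separability.* Here $E$ is empty.
* *Bandwidth $m$*, with $1<m\le n$. The space consists of sums of functions of $m$ consecutive variables, and $ij\in E$ when $0<|i-j|<m$. Put $D=m-1$.
* *Linearity* in $x_{p+1},\dots,x_n$ for fixed $x_1,\dots,x_p$, with $1\le p<n$. Here $E$ consists of the pairs meeting $[p]$. Put $D=p$.

In the last two cases the minimum degree is $D$, and directing each edge toward its smaller end gives out-degrees at most $D$. Hence $nD/2\le|E|\le nD$.

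A facet is *nonmodular* if $L\phi$ bends there for some $\phi\in\mathcal F$. Define

$$S(L,\mathcal F)=\sum\{A_F: F\text{ inner and nonmodular}\}.$$

The walls would add at most $n$. They add exactly $n$ for every rule if $\mathcal F$ contains the squares $x_i^2$, as in the banded case. Let $c_0=0.797\ldots$ be the mean absolute value of a standard normal variable. By (3), a segment with standard normal displacement crosses $c_0S$ inner nonmodular facets on average.

In the Kuhn triangulation, $L\phi$ bends at a facet in $x_i=x_j$ exactly when the corresponding equation (4) fails. This hyperplane has area $\sqrt2$ in the cube. So if each cube of $T$ carries a reflected Kuhn triangulation, then

$$S(T,\mathcal F)=\sqrt2\,|E|. \tag{5}$$

## 3. Optimality of the usual triangulations.

**Lemma 3.1.** Let $L$ be a rule and let $I,J\subseteq[n]$ be disjoint. Choose $i(j)\in I$ for each $j\in J$. Consider a generic segment on which each $x_i$, $i\in I$, takes two consecutive integer values and the other coordinates are constant. It crosses at least $|J|$ inner facets at which one of the functions $L(x_{i(j)}x_j)$ bends.

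*Proof.* Let $W$ be spanned by the normals of these facets and by the $u^i$, $i\in I$. Fix $j\in J$ and put $i=i(j)$. Modulo $W$, the gradient of $L(x_ix_j)$ is constant along the segment. By (2) it is congruent to $bu^j$ next to the wall $x_i=b$, and to $(b+1)u^j$ next to $x_i=b+1$. Hence $u^j\in W$, and $\dim W\ge|I|+|J|$. ∎

In particular, crossing a cube in direction $u^i$ costs at least $\deg i$ nonmodular pivots. This is what $K_1$ and $J_1$ pay. In other directions, a facet that serves many pairs might be a bargain. We show that such a facet is too likely to be nonmodular when the labels are random.

For an inner facet $F$, let $\Gamma_F$ be the graph of pairs $ij$ for which $L(x_ix_j)$ bends at $F$. Let $V_F$ be its set of nonisolated vertices, and put $v_F=|V_F|$. Apply Lemma 3.1 with $I=\{i\}$ and $J=[n]\setminus\{i\}$, and average over the segments crossing a cube in direction $u^i$. This gives

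$$\sum_{F:\,i\in V_F}A_F|\nu_{F,i}|\ge n-1. \tag{6}$$

Summing over $i$ and using the Cauchy–Schwarz inequality, we obtain

$$\sum_FA_F\sqrt{v_F}\ \ge\ \sum_FA_F\sum_{i\in V_F}|\nu_{F,i}|\ \ge\ n(n-1). \tag{7}$$

For the rest of this section, suppose that $n\ge36$, that $E\neq\emptyset$, and that $G$ is oriented with out-degrees at most $D$. Put

$$\theta=\min\Big\{1,\frac{\sqrt n}{2D}\Big\},\qquad \alpha=\frac{|E|}{n(n-1)}.$$

Let $\pi$ be a uniformly random permutation of $[n]$. Write $\pi G$ and $\pi\mathcal F$ for the relabelled graph and structure.

**Lemma 3.2.** A graph $\Gamma$ on $[n]$ with $v\ge2$ nonisolated vertices shares an edge with $\pi G$ with probability at least $\theta\alpha\sqrt{2v}$. The inequality is strict if $v\ge3$.

*Proof.* For $v=2$ the probability is $2\alpha$, so let $v\ge3$. For each nonisolated vertex $j$ of $\Gamma$ choose a neighbour $a(j)$. Let $Z$ be the number of the ordered pairs $(a(j),j)$ that are arcs of $\pi G$. Then $\mathbb EZ=v\alpha$.

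Consider two of these pairs. If they are opposite, they cannot both be arcs. Otherwise the head $j$ of one of them does not occur in the other. Condition on the preimages under $\pi$ of the at most three other vertices involved. Then $\pi^{-1}(j)$ is uniform on at least $n-3$ vertices, at most $D$ of which make $(a(j),j)$ an arc. So both pairs are arcs with probability at most $\alpha q$, where $q=D/(n-3)$. It follows that

$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{v\alpha}{1+(v-1)q}\ge\frac{\theta v\alpha}{1+(v-1)q_0},\qquad q_0=\frac{\sqrt n}{2(n-3)}.$$

It remains to show that $1+(v-1)q_0<\sqrt{v/2}$ for $3\le v\le n$. By concavity it suffices to check the endpoints. At $v=3$ the left side is at most $13/11<\sqrt{3/2}$. At $v=n$ it is at most $(\frac16+\frac{35}{66})\sqrt n<\sqrt{n/2}$. ∎

**Theorem 3.3.** Let $n\ge36$. Let $\mathcal F$ be a structure whose graph has at least one edge and an orientation with out-degrees at most $D$.

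(a) Every rule $L$ satisfies $\mathbb E_\pi S(L,\pi\mathcal F)\ge\theta\sqrt2\,|E|$.

(b) Suppose $D\le\sqrt n/2$, so that $\theta=1$. A cubical triangulation attains this bound if and only if each of its cubes carries a reflected Kuhn triangulation.

*Proof.* If $\Gamma_F$ shares an edge with $\pi G$, then $F$ is nonmodular for $\pi\mathcal F$. Lemma 3.2 and (7) therefore give

$$\mathbb E_\pi S(L,\pi\mathcal F)\ge\theta\alpha\sqrt2\sum_FA_F\sqrt{v_F}\ge\theta\sqrt2\,|E|.$$

This proves (a). Sufficiency in (b) is (5).

Suppose now that a cubical triangulation attains the bound with $\theta=1$. By the strict inequality in Lemma 3.2, each nonempty $\Gamma_F$ is a single edge $ij$. By equality in (7), its normal is $(\pm u^i\pm u^j)/\sqrt2$, and (6) is an equality for every $i$. Thus almost every segment crossing a cube in direction $u^i$ meets exactly $n-1$ inner facets with $i\in V_F$.

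Translate the cube to $[0,1]^n$ and write $X_{ij}=L(x_ix_j)$. Translation changes the products only by affine functions, so it does not affect their bends. By Lemma 3.1 with $J=\{j\}$, each $X_{ij}$ with $j\ne i$ bends on such a segment. Different $j$ use different facets. Hence each $X_{ij}$ bends exactly once on it.

Almost every point is therefore joined, without a bend of $X_{ij}$, to a wall $x_i=a$ and also to a wall $x_j=b$, where $a,b\in\{0,1\}$. By (2), the affine piece of $X_{ij}$ at that point is $bx_i+ax_j-ab$. At a bend the gradient changes by a multiple of $u^i\pm u^j$, so both $a$ and $b$ change. Consequently all the pieces lie in $\{x_i,x_j\}$, or all lie in $\{0,x_i+x_j-1\}$.

Let $Y$ be the random vertex with distribution $(w_y(x))$. It has mean $x$, and $X_{ij}(x)=\Pr(Y_i=Y_j=1)$. This probability lies between $\max\{0,x_i+x_j-1\}$ and $\min\{x_i,x_j\}$. So $X_{ij}$ equals one of these two functions throughout the cube. Reflecting one of the two coordinates interchanges the alternatives.

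Reflect so that $X_{1j}=\min\{x_1,x_j\}$ for every $j>1$. At the centre of the cube we then have $Y_j=Y_1$ almost surely, so every $X_{ij}$ equals $1/2$ there. Hence $X_{ij}=\min\{x_i,x_j\}$ for all pairs, and $x_i\ge x_j$ implies $Y_i\ge Y_j$ almost surely. Apply this at an interior point of a simplex, chosen with distinct coordinates. All vertices of the simplex are then vertices of the Kuhn simplex containing the point, so the two simplices coincide. ∎

If a triangulation is invariant under permutations of the coordinates, the expectation may be dropped. Also, the proof uses only the products $x_ix_j$, so the bound already holds for a quadratic map with the given graph and generic coefficients.

**Example 3.4.** The expectation cannot be dropped in general. Let $n=3r$, and let $\mathcal F$ consist of sums of functions of $r$ disjoint triples of variables. Cut each 3-cube into five tetrahedra by four triangles of area $\sqrt3/2$. Take the product subdivision, triangulate it by pulling the vertices in a fixed order, and extend by reflection. The interpolant of $\phi\in\mathcal F$ is the sum of the interpolants of its $r$ terms. Thus $S\le2\sqrt3\,r$, while $K_1$ has $S=3\sqrt2\,r$.

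## 4. Triangulations adapted to the structure.

We now let the rule depend on $G$. Let $n_\delta$ be the number of vertices of degree at least $\delta$.

**Theorem 4.1.** For every structure $\mathcal F$, every rule $L$ and every integer $\delta\ge1$,

$$S(L,\mathcal F)\ge\tfrac18\,n_\delta\sqrt{\delta+1}.$$

*Proof.* Put each index into $I$ independently with probability $s=1/(\delta+1)$. Let $e$ have independent random signs in the coordinates of $I$ and zeros elsewhere. For every vector $\nu$,

$$\mathbb E|\nu\cdot e|\le\big(\mathbb E(\nu\cdot e)^2\big)^{1/2}=\sqrt s\,|\nu|. \tag{8}$$

Let $J$ be the set of vertices outside $I$ that have a neighbour in $I$. Then

$$\mathbb E|J|\ge n_\delta(1-s)\big(1-(1-s)^\delta\big)\ge n_\delta/4. \tag{9}$$

By Lemma 3.1, a generic segment $[x,x+2e]$ crosses at least $|J|$ inner nonmodular facets. By (3) and (8), it crosses at most $2\sqrt s\,S$ of them on average. Hence $2\sqrt s\,S\ge n_\delta/4$. ∎

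For banded functions, similar bounds hold when the vertices are moved off the grid.

**Theorem 4.2.** Let $T$ be a triangulation of $R^n$ with arbitrary vertices, periodic under some lattice, whose simplices have $\ell_\infty$-diameter at most 1. Suppose $\mathcal F$ contains $g(x_i)x_j$ whenever $g$ is continuous and $i,j$ are adjacent. Let $S^*$ be the sum of $A_F$ over all nonmodular facets. Then $S^*(T,\mathcal F)\ge n_\delta\sqrt{\delta+1}/8$ for $\delta\ge1$. Under the hypotheses of Theorem 3.3 we also have $\mathbb E_\pi S^*(T,\pi\mathcal F)\ge\theta|E|/\sqrt2$.

*Proof.* Suppose $x_i$ changes by $2+\eta$ along a generic segment, with $\eta>0$. The first and last simplices met have disjoint ranges of $x_i$. Choose $g$ equal to 0 on the first range and to 1 on the second. The gradient of the interpolant of $g(x_i)x_j$ passes from $0$ to $u^j$. So $u^j$ is in the span of the normals of the facets on the segment at which this interpolant bends.

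Use this in place of Lemma 3.1. The proof of Theorem 4.1, with the segments $[x,x+(2+\eta)e]$, gives the first bound as $\eta\to0$.

For the second, put $ij$ in $\Gamma_F$ if the interpolant of some $g(x_i)x_j$ or $g(x_j)x_i$ bends at $F$. Then (6) holds, summed over all facets, with right side $(n-1)/2$. The proof of Theorem 3.3(a) now applies. ∎

## 5. A rule attaining the lower bound.

If $\phi\in\mathcal F$, the difference $\phi(y+u^k)-\phi(y)$ on the lattice depends only on $y_k$ and the coordinates adjacent to $k$. We let each $k$ round those adjacent coordinates in its own way, using a rounding that changes on a set of area $O(\sqrt{\deg k})$. We then make the result continuous. In this section, "piecewise linear" includes continuity.

**Lemma 5.1.** For $r\ge1$ there are nonnegative piecewise-linear functions $\psi_c$ on $[0,1]^r$, $c\in\{0,1\}^r$, with sum 1, such that $\psi_c(x)=0$ whenever some $x_i=1-c_i$, and

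$$\Lambda=\sum_c\int|\nabla\psi_c|<\tfrac72\sqrt r.$$

*Proof.* Let $s_1(\xi)=\xi^2(3-2\xi)$ and $s_0=1-s_1=(1-\xi)^2(1+2\xi)$. First take $\psi_c=\prod_is_{c_i}(x_i)$. In the open cube, the Cauchy–Schwarz inequality gives

$$\Big(\sum_c|\nabla\psi_c|\Big)^2\le\sum_c\frac{|\nabla\psi_c|^2}{\psi_c}=\sum_i\frac{36}{(3-2x_i)(1+2x_i)}\le12r.$$

Now interpolate these functions on $K_1$ with grid size $1/h$. The sum, the signs and the boundary zeros are preserved. The gradients converge uniformly as $h\to\infty$, and $\sqrt{12}<7/2$. ∎

For $0<\varepsilon<1$ and $0\le\xi\le1$ put

$$z(\xi)=\max\{0,(\xi-1+\varepsilon)/\varepsilon\},\qquad\gamma(\xi)=\xi-z(\xi).$$

Then $0\le\gamma\le1$, $\gamma(0)=\gamma(1)=0$ and $\int|\gamma'|\le2$. Both functions bend only at $1-\varepsilon$.

**Lemma 5.2.** Let $N\subseteq[n]\setminus\{k\}$ have $r$ elements. For all sufficiently small $\varepsilon$ there are nonnegative piecewise-linear functions $\mu_c$ on $[0,1]^n$, $c\in\{0,1\}^N$, such that:

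(a) $\sum_c\mu_c(x)=\gamma(x_k)$;

(b) $\mu_c(x)=0$ whenever $x_i=1-c_i$ for some $i\in N$;

(c) in the open cube, all the $\mu_c$ are locally affine outside the hyperplane $x_k=1-\varepsilon$ and a set of area at most $7\sqrt r$.

*Proof.* If $r=0$, take the single function $\gamma=\gamma(x_k)$. Otherwise regard the $\psi_c$ as functions of $x_N$, and assume $\beta=2^{-r}-\varepsilon>0$. Draw pairs $(c_a,\zeta_a)$, $a=1,2,\dots$, independently and uniformly from $\{0,1\}^N\times[0,1]$. Define $R_0=0$ and

$$g_a=\psi_{c_a}-\zeta_a,\qquad R_a=\min\big\{\gamma,\ \varepsilon^{-1}\max\{0,g_1,\dots,g_a\}\big\},\qquad \mu_c=\sum_{a:\,c_a=c}(R_a-R_{a-1}).$$

Almost surely every $c$ eventually appears with $\zeta_a<\beta$. Since $\max_c\psi_c\ge2^{-r}$, from then on $R_a=\gamma$ throughout the cube. So the sums are finite and (a) holds. If $\psi_{c_a}(x)=0$, then $R_a(x)=R_{a-1}(x)$. This gives (b).

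Say that step $a$ *covers* $x$ if $g_a>\varepsilon\gamma$ at $x$, and *grazes* $x$ if $0\le g_a\le\varepsilon\gamma$ there. A step covers a given point with probability at least $\beta$, and grazes it with probability at most $\varepsilon$. Let $U_a$ be the set of points not covered before step $a$. Let $H$ be the union of the facets at which the $\psi_c$ bend, and let $C$ be a common Lipschitz constant for the $\psi_c$. Neither depends on $\varepsilon$.

We claim that all the $R_a$ are affine near a point $x$ with $x_k\ne1-\varepsilon$ unless, for some $a$, the point lies in $U_a$ and one of the following holds:

(i) $g_a=0$ or $g_a=\varepsilon\gamma$ at $x$;

(ii) $x\in H$ and step $a$ grazes $x$;

(iii) $g_a(x)=g_b(x)$ for an earlier step $b$ that grazes $x$.

Indeed, from the first covering step onward, $R_a=\gamma$ near $x$. If (i)–(iii) fail, each earlier $g_a(x)$ is negative or lies strictly between $0$ and $\varepsilon\gamma$. The functions of the second kind have distinct values at $x$ and are affine near $x$. So each earlier $R_a$ agrees near $x$ with $0$ or with a single $g_b/\varepsilon$.

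We estimate the expected areas of the three exceptional sets. If a piecewise-linear function $\chi$ and a set $B$ are independent of $\zeta_a$, the coarea formula gives

$$\mathbb E\,\operatorname{area}\big(B\cap\{\chi=\zeta_a\}\big)\le\mathbb E\int_B|\nabla\chi|.$$

For (i), take $B=U_a$, and take $\chi=\psi_{c_a}$ and $\chi=\psi_{c_a}-\varepsilon\gamma$ in turn. The set $U_a$ is independent of $c_a$, and $\Pr(x\in U_a)\le(1-\beta)^{a-1}$. Summing over $a$ gives at most $(2^{1-r}\Lambda+2\varepsilon)/\beta$.

For (ii), integration over $H$ gives at most $\varepsilon\operatorname{area}(H)/\beta$.

For (iii), take $\chi=\psi_{c_a}-g_b$, and let $B$ be the part of $U_a$ grazed by step $b$. Then $\Pr(x\in B)\le\varepsilon(1-\beta)^{a-2}$. Summing over $b<a$ gives at most $2C\varepsilon/\beta^2$.

As $\varepsilon\to0$, the total tends to $2\Lambda<7\sqrt r$. Hence some outcome satisfies (c). ∎

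**Theorem 5.3.** For every graph $G$ there is a rule $L$ such that every structure with graph $G$ satisfies

$$S(L,\mathcal F)\le2n+7\sum_k\sqrt{\deg k}.$$

*Proof.* Apply Lemma 5.2 to each $k$, with $N$ its set of neighbours, using one small $\varepsilon$ for all $k$.

We first divide each $\mu_c$ among vertices of the cube. Let $Q=[n]\setminus(N\cup\{k\})$. List the points of $\{0,1\}^Q$ as $b^1,b^2,\dots$, and let $\lambda_1,\lambda_2,\dots$ be their weights at $x_Q$ in the Kuhn triangulation. (If $Q$ is empty, there is one weight, equal to 1.) For the vertex $y$ with $y_k=0$, $y_N=c$ and $y_Q=b^h$, put

$$\mu^k_y=\min\{\mu_c,\lambda_1+\dots+\lambda_h\}-\min\{\mu_c,\lambda_1+\dots+\lambda_{h-1}\}.$$

Since $0\le\mu_c\le1$, these functions sum over $h$ to $\mu_c$. Moreover $\mu_y^k$ vanishes if $x_k\in\{0,1\}$, or if $x_i=1-y_i$ for some $i\ne k$.

Let $K$ denote Kuhn interpolation on the unit cube, and define

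$$L\phi(x)=K\phi\big(z(x_1),\dots,z(x_n)\big)+\sum_k\ \sum_{y:\,y_k=0}\mu_y^k(x)\big[\phi(y+u^k)-\phi(y)\big]. \tag{10}$$

The weights in (10) are piecewise linear and sum to 1. Their mean has $k$th coordinate $z(x_k)+\gamma(x_k)=x_k$. On a face of the cube, only vertices of that face have nonzero weight. Reflection in the walls therefore extends (10) continuously to a rule.

Let $\phi\in\mathcal F$. By (4), the bracket in (10) depends only on $y_N$. So the $k$th inner sum is a linear combination of the $\mu_c$ belonging to $k$. Off the hyperplanes $x_k=1-\varepsilon$, all these sums bend within one set of area at most $7\sum_k\sqrt{\deg k}$, which does not depend on $\phi$.

Those hyperplanes have total area $n$. Off them, the first term of (10) bends only on the sets $x_i=x_j\ge1-\varepsilon$. Their total area is $\binom n2\sqrt2\,\varepsilon$, which we may take to be at most $n$. Since (4) is preserved by reflections, the same bound holds in every cube. ∎

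**Corollary 5.4.** For the banded and partly linear structures of section 2, with infima taken over all rules,

$$\tfrac18\,n\sqrt D\le\inf_LS(L,\mathcal F)\le12\,n\sqrt D.$$

For $n\ge36$, the quantity $\inf_L\mathbb E_\pi S(L,\pi\mathcal F)$ lies between two absolute constant multiples of $n\min\{D,\sqrt n\}$.

*Proof.* The first statement follows from Theorems 4.1 and 5.3, since $\sum_k\sqrt{\deg k}\le\sqrt{2n|E|}\le n\sqrt{2D}$. In the second, the lower bound is Theorem 3.3(a). For the upper bound use either $K_1$ or the rule of Theorem 5.3 for the complete graph. The latter has $S\le9n^{3/2}$ for every structure. ∎

Thus, for rules, the threshold $\sqrt n$ in Theorem 3.3 has the right order. For a general graph, Theorem 4.1 gives

$$\sum_k\sqrt{\deg k}=\sum_{\delta=1}^{n-1}n_\delta\big(\sqrt\delta-\sqrt{\delta-1}\big)\le8(1+\ln n)\,S(L,\mathcal F).$$

So Theorem 5.3 is within a factor $O(\log n)$ of optimal whenever $G$ has no isolated vertex.

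The rule (10) has signed weights and very thin cells, and we do not claim that it can be implemented efficiently. For cubical triangulations designed for a given band, our results leave the optimal order between $n\sqrt m$ and $nm$. Improving the order of the lower bound would require a property of triangulations beyond (1).

## 6. The restart algorithm.

Let $T$ triangulate $R^n\times[0,1]$ with vertex set $Z^n\times\{0,1\}$. Assume that each simplex lies in a unit cube and that $T$ is periodic in $x$. The restart homotopy has components $t\phi+(1-t)\phi^0$, where $\phi\in\mathcal F$ and $\phi^0$ is affine. A facet is now nonmodular if the interpolant of some such function bends there.

Let $M(T,\mathcal F,d)$ be the mean number of nonmodular facets, including those in walls, crossed by $(x+td,t)$, $0<t<1$. For the three structures of section 2, Theorems 4.1 and 4.2 of the report [13] give

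$$M(\tilde K_1,\mathcal F,d)\le\sum_i\big(|d_i|+|d_i-1|\big)+\tfrac12\sum_{ij\in E}|d_i-d_j|, \tag{11}$$

where $\tilde K_1$ is the restriction to $R^n\times[0,1]$ of $K_1$ in $R^{n+1}$.

Since $\phi^0$ is affine, one might hope to gain by keeping most vertices of most simplices at level 0. The next lemma prevents this. Write $Y_j$ for the interpolant of $tx_j$. Let $P$ be the matrix with rows $\nabla Y_j$, where gradients are taken in $x$ only.

**Lemma 6.1.** For $0<t<1$, the mean of $\operatorname{rank}P$ over a unit cube at height $t$ is $nt$.

*Proof.* The top and bottom faces of a simplex have complementary direction spaces $U_1,U_0\subseteq R^n$. A point $(x,t)$ of the simplex has $x=ty^1+(1-t)y^0$, with $y^1$ and $y^0$ in these faces, and $(Y_1,\dots,Y_n)=ty^1$. Hence $P$ is the projection onto $U_1$ along $U_0$. Its rank equals its trace, $\sum_j\partial_jY_j$. Since $Y_j=bt$ on the wall $x_j=b$, each term has mean $t$. ∎

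**Theorem 6.2.** Let $T$ be as above, and let $d$ be normal with mean zero and covariance $\rho^2$ times the identity.

(a) Under the hypotheses of Theorem 3.3,

$$\mathbb E_\pi\mathbb E_d\,M(T,\pi\mathcal F,d)\ \ge\ \theta\cdot\tfrac12\sum_{ij\in E}\mathbb E|d_i-d_j|.$$

(b) Let $G$ have minimum degree $\delta$. If $\delta\ge1$, or if $\mathcal F$ contains all the squares $x_i^2$, then

$$\mathbb E_d\,M(T,\mathcal F,d)\ \ge\ \max\big\{n,\ \rho n\sqrt{\delta+1}/81\big\}.$$

*Proof.* Write the unit normal of $F$ as $(\nu_F,\tau_F)$, and let $B=\sum A_F|\nu_F|$, summed over nonmodular facets. By the symmetry of $d$,

$$\mathbb E_dM=\sum A_F\,\mathbb E|\nu_F\cdot d+\tau_F|\ge c_0\rho B. \tag{12}$$

(a) In the cube with lower corner $(b,0)$, let $X_{ij}$ interpolate $t(x_i-b_i)(x_j-b_j)$. Define $\Gamma_F$ for the inner facets of this cube by the bends of these functions. The function $X_{ij}$ is zero on $x_i=b_i$ and equals $Y_j-b_jt$ on $x_i=b_i+1$.

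Along a generic segment crossing the cube in direction $(u^i,0)$, the matrix $(\partial_kX_{ij})_{j,k\ne i}$ therefore passes from zero to the matrix $P$ of the triangulation induced on the second wall. It changes only at facets with $i\in V_F$, and by rank at most one at each. By Lemma 6.1 in dimension $n-1$, its final rank has mean $(n-1)t$.

Integrating over $t$ gives (6) with right side $(n-1)/2$. Hence $\sum_FA_F|\nu_F|\sqrt{v_F}\ge n(n-1)/2$, and Lemma 3.2 yields $\mathbb E_\pi B\ge\theta|E|/\sqrt2$. Now use (12) and $\frac12\mathbb E|d_i-d_j|=c_0\rho/\sqrt2$.

(b) Along a generic segment from level 0 to level 1, $P$ passes from zero to the identity. It changes only at nonmodular facets, and by rank at most one at each. Thus $M\ge n$.

Suppose $\delta\ge1$. Choose $I$, $J$ and $e$ as in Theorem 4.1, and consider a generic segment from $(x,t)$ to $(x+2e,t)$. Let it cross $\ell$ nonmodular facets. Let $W$ be spanned by their vectors $\nu_F$ and by the $u^i$, $i\in I$. For $ij\in E$, let $Y_{ij}$ interpolate $tx_ix_j$. All the $\nabla Y_j$ and $\nabla Y_{ij}$ are constant modulo $W$ along the segment.

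On the wall $x_i=b$ we have $Y_i=bt$ and $Y_{ij}=bY_j$. The first identity gives $\nabla Y_i\in W$ for $i\in I$. The second, used on two consecutive walls, gives $\nabla Y_j\in W$ for $j\in J$. At the starting point, therefore,

$$\operatorname{rank}P\le(\ell+|I|)+(n-|I|-|J|).$$

By Lemma 6.1 and (9), the mean of $\ell$ at height $t$ is at least $n(t-\frac34)$. Integrating over $[\frac34,1]$ and using (8), we get $2B/\sqrt{\delta+1}\ge n/32$. Now apply (12) and $c_0/64>1/81$.

Finally, suppose $\delta=0$ and $\mathcal F$ contains the squares. Let $e$ be a vector of independent random signs, and use the segment from $(x,t)$ to $(x+e,t)$. Let $W$ be spanned only by the $\nu_F$ of the nonmodular facets crossed. For each $i$ the segment crosses a wall $x_i=b$. The interpolant of $t(x_i-b)^2$ is $Y_i-bt$ on one side of it and $bt-Y_i$ on the other. Its gradient and $\nabla Y_i$ are both constant modulo $W$, so $2\nabla Y_i\in W$. Hence $\ell\ge\operatorname{rank}P$. Lemma 6.1 and (8) with $s=1$ give $B\ge n/2$, and (12) completes the proof. ∎

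Part (a) matches the last sum in (11), including its coefficient, when $n\ge36$ and $D\le\sqrt n/2$. For banded or partly linear functions in this range, with random labels and fixed $\rho>0$, Todd's count is therefore optimal within a factor $1+O(1/D)$. By part (b), even a triangulation designed for the problem can improve (11), in the mean, by at most a constant factor for separable functions, $O(\sqrt p)$ for $p$ nonlinear variables, and $O(\sqrt m)$ for bandwidth $m$.
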